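\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\wgd}{\overline w^{\,\rm gd}}
\newcommand{\rgd}{r_{\rm gd}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Cov}{Cov}

\title{Learning under Biased Quantization:\\ Sharp Risk Bounds for High-Dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
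\maketitle

\begin{abstract}
Low-precision hardware rounds to nearest, truncates and saturates. None of these operations is unbiased, yet the excess risk bound of Zhang, Su and Zou for quantized SGD requires unbiased quantizers, as do the scaling laws that followed it. We remove this requirement for data, labels, parameters, activations and gradients simultaneously. Our dimension-free bound implies theirs up to an absolute constant, under weaker moment and stepsize conditions. We also prove a matching lower bound: on every Gaussian instance, our bound is the worst-case risk, up to an absolute constant, over quantizers with given levels of bias and variance. For nearest rounding of the parameters onto an arbitrary codebook whose convex hull contains the optimum, we show that averaging the rounded weights removes the resulting error floor. Under a power-law spectrum, deterministic one-bit weights then attain the minimax rate at batch sizes where every unbiased version of the algorithm, including full precision, is polynomially slower.
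\end{abstract}

\section{Introduction}

Training in low precision saves memory and time, and one would like to know what it costs in population risk. \citet{zsz} studied this question for stochastic gradient descent (SGD) in high-dimensional linear regression. Their main result (Theorem 4.1 there) bounds the excess risk when five quantities are quantized. Lower bounds and scaling laws followed \citep{ztlz,wm}.

These results assume that each quantizer is unbiased. This excludes round-to-nearest, the default mode of standard arithmetic. It also excludes truncation, the sign function, and every quantizer of bounded range applied to unbounded inputs. \citet{zsz} mention biased quantization in a footnote but do not analyze it. Their proof uses unbiasedness to make the conditional mean of the iterates follow a linear recursion. With biased rounding this recursion contains a drift that may depend discontinuously on the whole trajectory. Moreover, the quantized data covariance need no longer dominate the true one. We therefore ask: \emph{what is the risk of quantized SGD when the quantizers are biased?}

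\textbf{Setting.} Let $(x,y)\in\mathbb R^d\times\mathbb R$, let $L(w)=\frac12\E(y-\langle w,x\rangle)^2$ have minimizer $w^*$, and let $H=\E xx^\top$. The excess risk is
\[
\cE(w)=L(w)-L(w^*)=\tfrac12\|w-w^*\|_H^2 .
\]
The dimension is finite but arbitrary. Starting from $w_0=0$, the algorithm draws a fresh batch $(X_t,y_t)$ of $B$ examples for $t=0,\dots,N-1$ and sets
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t+\frac\gamma B\,\cQ_d(X_t)^\top\cQ_o\Big(\cQ_l(y_t)-\cQ_a\big(\cQ_d(X_t)\cQ_p(w_t)\big)\Big).
\end{equation}
We call $w_t$ the master weights and $v_t=\cQ_p(w_t)$ the forward weights. The output studied by \citet{zsz} is $\overline w_N=\frac1N\sum_{t<N}w_t$. We also study $\overline v_N=\frac1N\sum_{t<N}v_t$.

\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item We bound the risk of $\overline w_N$ without any unbiasedness (Theorem~\ref{thm:main}). The parameter, activation and gradient errors may even be adversarial, and the quantized covariance need not commute with $H$ or be comparable to it. In the unbiased case the bound implies the main theorem of \citet{zsz} up to an absolute constant, and it can be smaller by an unbounded factor (Section~\ref{sec:compare}).
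\item We prove that all terms of the bound are necessary, instance by instance, under a nondegeneracy condition that includes Gaussian data (Theorem~\ref{thm:lower}).
\item For nearest rounding onto a general codebook, we prove bounds for $\overline v_N$ in which parameter rounding creates no floor (Theorem~\ref{thm:nearest}). They hold for any covariance and allow saturation.
\item For the spectrum $j^{-a}$, we give dimension-free rates for fully deterministic fixed-point training. We also give a polynomial separation between biased and unbiased quantization, in favor of the former (Corollary~\ref{cor:case}).
\end{itemize}

\textbf{Notations.} We write $T=\gamma N$ and $\avg_t=\frac1N\sum_{t=0}^{N-1}$. The symbols $\lesssim,\gtrsim$ hide absolute constants, except in the case study, where the constants may depend on $a$. We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a positive semidefinite (PSD) matrix $A$, let $\|f\|_A^2=f^\top Af$. For a sequence of random vectors, we use the seminorm
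\[
[f]_A=\big(\avg_t\E\|f_t\|_A^2\big)^{1/2}.
\]

\section{Related Works}

\textbf{SGD for high-dimensional linear regression.} Averaged SGD with constant stepsize was analyzed by \citet{bm}, with mini-batches by \citet{jain}, and in sharp dimension-free form by \citet{zou}. Effective dimensions involving both a training and a test covariance appear under covariate shift \citep{wu}. Closing the dynamics through one scalar noise level is related to the Volterra description of \citet{paq}.

\textbf{Unbiased quantization.} The closest work is \citet{zsz}. For sketched regression with power-law spectra, \citet{ztlz} prove upper and lower bounds under additive and multiplicative error models. \citet{wm} prove matching bounds for stochastic rounding of forward and backward features, with general schedules. All three papers assume unbiased rounding.

\textbf{Biased errors.} \citet{as} give optimization guarantees for SGD with biased gradients. \citet{sp} study uniform stability under deterministic rounding for convex Lipschitz losses. These bounds do not describe the dependence on the spectrum. Our treatment of the drift is a small-gain argument in the sense of \citet{zames}. The robustness of least-squares SGD to disturbances of bounded energy goes back to \citet{hsk}.

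\textbf{Training with rounded weights.} With nearest rounding of the parameters, \eqref{eq:sgd} is BinaryConnect \citep{bc}, analyzed by \citet{li}. It is known to be a form of dual averaging \citep{bai} and of conditional gradient \citep{dock}. Its master weights can oscillate around rounding thresholds \citep{nagel}. Averages of the quantized iterates have been studied before \citep{dock,jeong}, and we do not claim that idea. A very recent preprint \citep{ste} studies what such iterations converge to; we have not compared our bounds with it in detail. The proof of Theorem~\ref{thm:nearest} adapts an argument of \citet{fb}, who control the dual iterate in the inverse-covariance norm. They require a mirror map that is strongly convex relative to the loss, which excludes rounding, and their variance term is of order $d/N$.

\section{Preliminary}

\subsection{Quantization operations}

The quantizers $\cQ_d,\cQ_l$ apply a fixed rule, deterministic or randomized, to each example separately. Write $z=\cQ_d(x)$, $y^q=\cQ_l(y)$ and $G=\E zz^\top$. Then \eqref{eq:sgd} reads
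\begin{equation}\label{eq:model}
w_{t+1}=w_t+\frac\gamma B Z_t^\top(y_t^q-Z_tv_t+e_t),
\end{equation}
where $e_t\in\mathbb R^B$ is the error of $\cQ_o$ minus the error of $\cQ_a$. Put
\[
p_t=v_t-w_t,\qquad h_t=Z_t^\top e_t/B .
\]
Let $\cF_t$ be the history up to the computation of $w_t$, and let $\cF_t^+$ also contain $v_t$. We require that the rows of $(Z_t,y_t^q)$ be i.i.d.\ and independent of $\cF_t^+$, and that $p_t,h_t$ be square integrable. \emph{Otherwise $p_t$ and $e_t$ are arbitrary.}

\begin{definition}[Error levels]
Let $\bar p_t=\E[p_t\mid\cF_t]$ and $\bar h_t=\E[h_t\mid\cF_t^+]$. The bias level is $\beta=\beta_p+\beta_g$, where
\[
\beta_p=[\bar p]_G,\qquad \beta_g=[\bar h]_{G^{-1}} .
\]
The variance levels are $\tau=[p-\bar p]_G$ and $\nu=(\avg_t\nu_t^2)^{1/2}$. Here $\nu_t\ge0$ is the smallest number with $\E(h_t-\bar h_t)(h_t-\bar h_t)^\top\preceq\nu_t^2G/B$.
\end{definition}

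Unbiased quantizers have $\beta=0$. Like the noise parameter of \citet{zsz}, these levels are defined along the trajectory. Corollary~\ref{cor:round} bounds them in advance for concrete rounding rules.

\subsection{Data model}

Assume $H,G\succ0$, $\E\|z\|^4<\infty$ and $\E(y^q)^2<\infty$. Let $w^q=G^{-1}\E[zy^q]$ be the optimum for the quantized data. Its residual $\xi=y^q-\langle w^q,z\rangle$ satisfies $\E\xi z=0$.

\begin{assumption}[Noise]\label{as:noise}
$\E[\xi^2zz^\top]\preceq\sigma^2G$.
\end{assumption}

The bounds are expressed through the following deterministic quantities:
\begin{gather*}
\Phi_t=\gamma\sum_{k<t}(I-\gamma G)^k,\qquad S=\gamma\sum_{k<N}G(I-\gamma G)^{2k},\\
d_t=\|H^{1/2}\Phi_tG^{1/2}\|_F^2,\qquad \kappa_t=\|H^{1/2}\Phi_tG^{1/2}\|^2,\\
\wgd=w^q-\Phi_Nw^q/T,\qquad \rgd^2=\avg_t\|(I-\gamma G)^tw^q\|_G^2=\|w^q\|_S^2/T .
\end{gather*}
The vector $\wgd$ is the averaged iterate of exact gradient descent on the quantized population loss. The number $d_N$ is an effective dimension, and $\kappa_N$ is the largest contribution of a single direction to it.

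The numbers $d_t$ and $\kappa_t$ are the trace and the norm of $H^{1/2}G\Phi_t^2H^{1/2}$. Hence both increase with $t$ when $\gamma\|G\|\le1$. In that case also $\Phi_N\preceq\min\{T,G^{-1}\}$ and $S\preceq\min\{1,TG\}$, where minima are taken eigenvalue by eigenvalue.

For PSD $A$, let $\ell(A)$ be the smallest number with
\[
\E\big[(zz^\top-G)A(zz^\top-G)\big]\preceq\ell(A)\,G .
\]

\begin{assumption}[Restricted fourth moment]\label{as:four}
There is $\alpha\ge0$ such that $\ell(S)\le\alpha\tr(GS)$ and $\ell(\Phi_tH\Phi_t)\le\alpha d_N$ for all $t\le N$.
\end{assumption}

\citet{zsz} assume instead that
\begin{equation}\label{eq:full}
\E[zz^\top Azz^\top]\preceq\alpha_B\tr(GA)\,G\quad\text{for all PSD }A .
\end{equation}
For $\gamma\|G\|\le1$ this implies Assumption~\ref{as:four} with $\alpha=\alpha_B$. The weakening matters on an actual grid. A coordinate that is usually rounded to zero has a huge kurtosis, so $\alpha_B$ is huge, whereas $\alpha=O(1)$ in our case study.

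\section{Main Theoretical Results}

Section~\ref{sec:bounds} states the risk bounds, Section~\ref{sec:compare} compares them with the unbiased theory, and Section~\ref{sec:case} treats power-law data. All proofs are in the appendix.

\subsection{Excess Risk Bounds}\label{sec:bounds}

\begin{theorem}[\textbf{Arbitrary quantization}]\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:four} hold. If $\gamma\|G\|\le1$ and $\theta:=\alpha\gamma\tr(GS)/B<1$, then
\[
\sqrt{2\,\E\cE(\overline w_N)}\le\|\wgd-w^*\|_H+\sqrt{\kappa_N}\Big(\beta+\frac{\tau}{\sqrt N}\Big)
+\sqrt{\frac{d_N}{NB}}\;\frac{\sigma+\nu+\sqrt\alpha\,(\rgd+2\beta+2\tau)}{1-\sqrt\theta}.
\]
In particular, if $\theta\le3/4$, then $\E\cE(\overline w_N)\lesssim\cR(\beta,\tau,\nu)$, where
\[
\cR(\beta,\tau,\nu)=\|\wgd-w^*\|_H^2+\kappa_N\Big(\beta^2+\frac{\tau^2}N\Big)
+\frac{d_N}{NB}\Big(\sigma^2+\nu^2+\alpha(\rgd^2+\beta^2+\tau^2)\Big).
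\]
\end{theorem}

Rounding bias has two effects. It creates the floor $\kappa_N\beta^2$, which carries no factor of the effective dimension. It also keeps the forward weights away from $w^q$, which increases the sampling noise. The next theorem shows that both effects occur, and that nothing else in $\cR$ is superfluous.

\begin{theorem}[\textbf{Matching lower bound}]\label{thm:lower}
Let $N\ge2$ and $\gamma\|G\|\le1$. Suppose that for some $c_0\in(0,1]$,
\begin{equation}\label{eq:nondeg}
\Cov\big(z(\xi-\langle z,u\rangle)\big)\succeq c_0(\sigma^2+\alpha\|u\|_G^2)\,G\quad\text{for all }u .
\end{equation}
For all $\beta,\tau,\nu\ge0$ there are quantizers $\cQ_p,\cQ_a,\cQ_o$, possibly time dependent, with levels at most $\beta,\tau,\nu$ and
\[
\E\cE(\overline w_N)\gtrsim c_0\,\cR(\beta,\tau,\nu).
\]
\end{theorem}

If $(z,y^q)$ is centered Gaussian, then $\xi$ is independent of $z$ and $\E[(zz^\top-G)A(zz^\top-G)]=\tr(GA)G+GAG$. Both assumptions and \eqref{eq:nondeg} therefore hold with $\sigma^2=\E\xi^2$, $\alpha=2$ and $c_0=1/2$. For $\theta\le3/4$, the worst-case risk then equals $\cR$ up to absolute constants, for every $H$, $G$, $w^*$, $w^q$ and $B$.

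We next turn to rules with bounded absolute and relative error. We call $\cQ_a,\cQ_o$ \emph{entrywise} if each applies one scalar rule to all entries, with independent randomness if it is randomized.

\begin{corollary}[\textbf{Absolute and relative rounding errors}]\label{cor:round}
There is an absolute constant $\epsilon_0>0$ with the following property. Assume \eqref{eq:full} and Assumption~\ref{as:noise}, take $\alpha=\alpha_B$, and let $\gamma\|G\|\le1$ and $\theta\le3/4$. Suppose that $\cQ_a,\cQ_o$ are entrywise with $|\cQ(s)-s|\le\Delta+\epsilon|s|$, and that $\|\cQ_p(w)-w\|_G\le\Delta+\epsilon\|w\|_G$, where $\epsilon\le\epsilon_0$. With $\varrho=\Delta+\epsilon\big(\sigma+\sqrt{\E(y^q)^2}\big)$,
\[
\E\cE(\overline w_N)\lesssim\|\wgd-w^*\|_H^2+\kappa_N\varrho^2+\frac{d_N}{NB}\big(\sigma^2+\alpha(\rgd^2+\varrho^2)\big).
\]
\end{corollary}

The condition on $\cQ_a,\cQ_o$ covers nearest rounding and truncation, in fixed and floating point, without overflow. For diagonal $G$, the entrywise bound $|\cQ_p(s)-s|\le\Delta/\sqrt{\tr G}+\epsilon|s|$ implies the condition on $\cQ_p$.

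The floor also occurs for ordinary nearest rounding. Take $d=1$, $x=\pm1$, $y=x/4$ and $\gamma\le1/6$, and round only the weight, to $\mathbb Z$. Then $w_{t+1}=w_t-\gamma(v_t-\frac14)$, so $w_t$ enters $[\frac12-\frac{3\gamma}4,\frac12+\frac\gamma4]$ and stays there. Thus $\liminf_N|\overline w_N-w^*|\ge\frac18$. On the other hand, $\overline v_N-w^*=-w_N/T\to0$. The next theorem shows that this cancellation survives in high dimension, with noise and saturation.

\begin{theorem}[\textbf{Nearest rounding onto a codebook}]\label{thm:nearest}
Let $\cC\subset\mathbb R^d$ be closed with $w^q\in\operatorname{conv}\cC$. Let $\cQ_p(w)$ be a Euclidean nearest point of $\cC$, with arbitrary ties. Let Assumption~\ref{as:noise} hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Suppose $\cC=\prod_j\cC_j$ is bounded. Fix $J\subset\{1,\dots,d\}$ and $\kappa\ge1$ with $H_{JJ}\preceq\kappa G_{JJ}$. Let $u_{J^c}$ denote $u$ with its coordinates in $J$ set to zero. With suprema over $u\in\cC-w^q$, put
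\[
D=\sup\|u\|_G,\qquad D_J=\sup\|u_{J^c}\|_{G+H},\qquad\omega^2=\sup\ell(uu^\top),
\]
and let $\Lambda_J=\sum_{j\in J}(\max_{c\in\cC_j}c^2-\min_{c\in\cC_j}c^2)$. For every $\gamma>0$,
\[
\E\cE(\overline v_N)\lesssim\cE(w^q)+\kappa\Big(\frac{\Lambda_J}T+D_J^2+\frac{D^2}N+\beta_g^2+\frac{(\sigma^2+\nu^2+\omega^2)|J|}{NB}\Big).
\]
\item For general $\cC$, let $c$ be any random element of $\cC$ with mean $w^q$, and put $\rho^2=\E\|c\|^2$. Let $\mu=1/(16T)$ and $A=(G+\mu I)^{-1}$. If $H\preceq\kappa(G+\mu I)$ and $\gamma\|G\|(1+\ell(A)/B)\le1/32$, then
\[
\E\cE(\overline v_N)\lesssim\cE(w^q)+\kappa\Big(\frac{\rho^2}T+\beta_g^2+\frac{(\sigma^2+\nu^2)\tr(GA)}{NB}\Big).
\]
\end{enumerate}
\end{theorem}

Neither bound contains $\beta_p$. In (a), the algorithm does not depend on $J$, so the bound may be minimized over $J$. For symmetric binary weights, $\Lambda_J=0$.

In (b), the codebook enters only through $\rho$. For example, let every weight be zero or a signed power of two, so that there is no mantissa. Unbiased rounding of $s\in[1,2]$ to $\{1,2\}$ has second moment $3s-2\le\frac98s^2$. Hence one may take $\rho^2\le\frac98\|w^q\|^2$, for any covariance and in any dimension.

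\subsection{Comparisons with the Bound for Unbiased Quantization}\label{sec:compare}

Theorem 4.1 of \citet{zsz} assumes independent unbiased quantizers, Assumption~\ref{as:noise}, \eqref{eq:full} and $\gamma\alpha_B\tr G<1$. In our notation its bound is
\[
\cR_0=\frac{2(2\alpha_Br_*^2+\sigma_G^2)}{1-\gamma\alpha_B\tr G}\,\frac{d_*}N+2b_*^2+\|w^q-w^*\|_H^2+\frac1T\langle\Phi_Nw^q,(G-H)w^q\rangle,
\]
where
\begin{gather*}
d_*=\tr\min\{1,T^2G^2\},\qquad r_*^2=\|w^q\|^2_{\min\{G,1/T\}},\qquad b_*^2=\|w^q\|^2_{\min\{G,(T^2G)^{-1}\}},\\
\sigma_G^2=(\sigma^2+\nu_*^2)/B+\alpha_B\sup_t\E\|p_t\|_G^2 .
\end{gather*}
Here $\nu_*^2$ is a uniform bound on the norm of the sum of the conditional error covariances of $\cQ_a$ and $\cQ_o$.

\begin{corollary}\label{cor:compare}
Under these hypotheses, Theorem~\ref{thm:main} applies with $\beta=0$ and $\theta\le3/(4B)$, and $\cR(0,\tau,\nu)\lesssim\cR_0$.
\end{corollary}

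Even in this case there are several gains.
\begin{itemize}[leftmargin=*]
\item The factor $(1-\gamma\alpha_B\tr G)^{-1}$ disappears. Every stepsize up to $\min\{1/\|G\|,\,3B/(4\alpha_B\tr G)\}$ is admissible.
\item Parameter noise costs $\tau^2(\kappa_N+\alpha d_N/B)/N$ instead of $\alpha_B\tau^2d_*/N$. This gains a factor of order at least $\min\{B,d_*\}$. Thus batching does suppress parameter noise, until $B$ reaches the effective dimension.
\item The dimension $d_N\le d_*$ is weighted by the true covariance. Directions consisting mostly of rounding noise contribute little to it.
\item Suprema over time and over trajectories are replaced by time averages of expectations.
\end{itemize}

\subsection{Case Study on a Polynomial-decay Spectrum}\label{sec:case}

\begin{assumption}\label{as:power}
For some $a>1$, $x\sim\mathcal N(0,\operatorname{diag}(\lambda_j))$ with $\lambda_j=j^{-a}$. The noise $y-\langle w^*,x\rangle$ is standard normal and independent of $x$, and $\|w^*\|_\infty\le1$.
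\end{assumption}

\begin{corollary}\label{cor:case}
Let Assumption~\ref{as:power} hold. In \textup{(i)} and \textup{(ii)}, let $\cQ_d,\cQ_l,\cQ_a,\cQ_o$ round each entry to the nearest point of $\Delta\mathbb Z$, where $0<\Delta\le1$. All constants depend only on $a$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Let $\cQ_p$ round in the same way. There is $c_a>0$ such that, for $N\ge1/c_a$ and $\gamma=\min\{c_a,1/(N\Delta^2)\}$,
\[
\E\cE(\overline w_N)\lesssim N^{1/a-1}+\Delta^{2-2/a}.
\]
\item Let $\cQ_p(w)=\frac32\operatorname{sign}(w)\in\{\pm\frac32\}^d$. For every $\gamma>0$,
\[
\E\cE(\overline v_N)\lesssim(NB)^{1/a-1}+N^{-1}+\Delta^{2-2/a}.
\]
\item Let $w^*$ be uniform on $\{\pm1\}^d$, with $d\ge2\lceil(4NB)^{1/a}\rceil$. Every estimator based on $NB$ exact examples has expected excess risk $\gtrsim(NB)^{1/a-1}$. For any five independent unbiased quantizers not depending on $w^*$, and any $\gamma\le2/\|G\|$, both $\overline w_N$ and $\overline v_N$ have expected excess risk $\gtrsim N^{1/a-1}$.
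\end{enumerate}
\end{corollary}

\textbf{Implications for integer and one-bit training.} \citet{zsz} model integer quantization by isotropic noise of variance $\epsilon_d$. Their power-law bound then contains $d^a\epsilon_d/(1+d^a\epsilon_d)$ and becomes vacuous as $d\to\infty$. Part (i) shows that actual nearest rounding has a dimension-free guarantee when the coordinate variances decay.

Now take $B=\lceil N^{1/(a-1)}\rceil$ and $\Delta^2\le1/(NB)$. By (ii), one-bit weights achieve risk $O(1/N)$, which is minimax optimal by (iii). Every unbiased version of \eqref{eq:sgd} with a stable stepsize, including exact arithmetic, is worse by a factor of order $N^{1/a}$. The sign quantizer gains by exploiting the constraint $\|w^*\|_\infty\le1$, as a conditional gradient method does.

\section{Conclusion and Limitations}

We determined the worst-case excess risk of quantized SGD, up to constants, without assuming unbiased quantizers. We also showed that the floor caused by nearest rounding of the parameters disappears when the forward weights are averaged.

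Theorem~\ref{thm:lower} requires \eqref{eq:nondeg} and is a worst case over quantizers, so a particular rounding rule may do better. The master weights and both averages are kept in full precision. In particular, $\overline v_N$ need not be a codeword. Theorem~\ref{thm:nearest}(b) can require a smaller stepsize than Theorem~\ref{thm:main}. The case study uses a diagonal covariance, and its separation concerns \eqref{eq:sgd}, not accelerated or preconditioned methods.

\textbf{Future work.} Natural next problems are last-iterate bounds under biased rounding and biased rounding of the master weights themselves.

\appendix
\section*{Appendix}

Section~\ref{app:init} splits the update into a drift and a martingale difference. Sections~\ref{app:upper}, \ref{app:lower} and~\ref{app:nearest} prove the three theorems, each relying only on Section~\ref{app:init}. Section~\ref{app:cor} proves the corollaries.

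\section{Initial Study}\label{app:init}

\subsection{The Update Rule}

Define $\eta_t=w_t-w^q$ and $u_t=v_t-w^q=\eta_t+p_t$. Let $r_t^2=\E\|u_t\|_G^2$ and $r=[u]_G$. With $\xi_t=y_t^q-Z_tw^q$, put
\begin{equation}\label{eq:m}
m_t=\frac1BZ_t^\top\xi_t+(h_t-\bar h_t)-\Big(\frac1BZ_t^\top Z_t-G\Big)u_t .
\end{equation}
Since $y_t^q-Z_tv_t=\xi_t-Z_tu_t$, the update \eqref{eq:model} is
\begin{equation}\label{eq:rec}
w_{t+1}=w_t+\gamma(-Gu_t+\bar h_t+m_t).
\end{equation}
All these vectors are square integrable by induction, and $\E[m_t\mid\cF_t^+]=0$. Hence $p_0-\bar p_0,\,m_0,\,p_1-\bar p_1,\,m_1,\dots$ is a martingale difference sequence. Substituting $u_t=\eta_t+p_t$, unrolling, and then averaging gives
\begin{align}
\eta_t&=-(I-\gamma G)^tw^q+\gamma\sum_{j<t}(I-\gamma G)^{t-1-j}(\bar h_j-Gp_j+m_j),\label{eq:eta}\\
\overline w_N&=\wgd+\avg_t\Phi_{N-1-t}(\bar h_t-Gp_t+m_t).\label{eq:avg}
\end{align}

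\subsection{Noise Estimates}

\begin{lemma}\label{lem:noise}
For every PSD $A$,
\[
\big(B\,\E\|m_t\|_A^2\big)^{1/2}\le(\sigma+\nu_t)\sqrt{\tr(GA)}+\sqrt{\ell(A)}\;r_t .
\]
If $\ell(u_tu_t^\top)\le\omega^2$ almost surely, the last term may be replaced by $\omega\sqrt{\tr(GA)}$.
\end{lemma}

\begin{proof}
Apply Minkowski's inequality to \eqref{eq:m}. The first two terms have second moment matrices at most $\sigma^2G/B$ and $\nu_t^2G/B$. Given $\cF_t^+$, the third is a mean of $B$ centered i.i.d.\ vectors. Its conditional mean squared $A$-norm is therefore $B^{-1}\E_z\|(zz^\top-G)u_t\|_A^2$. By the definition of $\ell$, this is at most $\ell(A)\|u_t\|_G^2/B$, and also at most $\ell(u_tu_t^\top)\tr(GA)/B$.
\end{proof}

\begin{lemma}\label{lem:entry}
Suppose that, given $\cF_t^+$, the rows of $(Z_t,e_t)$ are i.i.d.\ copies of a pair $(z,e)$. Then
\[
\E\|\bar h_t\|_{G^{-1}}^2\le\E e^2,\qquad\nu_t^2\le\sup_{\|f\|_G=1}\E[e^2\langle z,f\rangle^2].
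\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\langle\bar h_t,f\rangle^2\le\E[e^2\mid\cF_t^+]\,\|f\|_G^2$ for all $f$. This gives the first claim. For the second, the conditional covariance of $h_t$ is at most $B^{-1}\E[e^2zz^\top\mid\cF_t^+]$.
\end{proof}

\section{Analysis of the Upper Bound}\label{app:upper}

We do not bound the individual iterates. It suffices to control their time average through the scalar noise level $s=\sigma+\nu+\sqrt\alpha\,r$. By Minkowski's inequality,
\begin{equation}\label{eq:s}
\avg_t(\sigma+\nu_t+\sqrt\alpha\,r_t)^2\le s^2 .
\end{equation}

\begin{lemma}[Bound on the noise level]\label{lem:gain}
Under the hypotheses of Theorem~\ref{thm:main},
\[
(1-\sqrt\theta)\,s\le\sigma+\nu+\sqrt\alpha\,\big(\rgd+\beta_g+2[p]_G\big).
\]
\end{lemma}

\begin{proof}
Let $f_j=G^{-1}\bar h_j-p_j$. By \eqref{eq:eta}, $u_t=-(I-\gamma G)^tw^q+p_t+F_t+M_t$, where
\[
F_t=\sum_{j<t}\gamma G(I-\gamma G)^{t-1-j}f_j,\qquad M_t=\gamma\sum_{j<t}(I-\gamma G)^{t-1-j}m_j .
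\]
Along an eigenvector of $G$ with eigenvalue $g$, the map $f\mapsto F$ is a delayed convolution with $(\gamma g(1-\gamma g)^k)_{k\ge0}$. This kernel is nonnegative and has sum at most one. Young's convolution inequality gives $\sum_{t<N}\|F_t\|_G^2\le\sum_{t<N}\|f_t\|_G^2$ on every sample path. Hence $[F]_G\le\beta_g+[p]_G$.

By orthogonality of the $m_j$, Lemma~\ref{lem:noise}, Assumption~\ref{as:four} and \eqref{eq:s},
\[
[M]_G^2\le\gamma\,[m]_S^2\le\frac{\gamma\tr(GS)}B\,s^2 .
\]
Thus $r\le\rgd+\beta_g+2[p]_G+s\sqrt{\gamma\tr(GS)/B}$. Multiply by $\sqrt\alpha$, add $\sigma+\nu$, and subtract the finite quantity $\sqrt\theta\,s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:avg}, $\overline w_N-\wgd=W_1-W_2+W_3$, where
\[
W_1=\avg_t\Phi_{N-1-t}(\bar h_t-G\bar p_t),\quad W_2=\avg_t\Phi_{N-1-t}G(p_t-\bar p_t),\quad W_3=\avg_t\Phi_{N-1-t}m_t .
\]
For $k\le N$ and any vector $f$, we have $\|\Phi_kf\|_H^2\le\kappa_N\|f\|_{G^{-1}}^2$. Jensen's inequality for $W_1$ and orthogonality for $W_2$ give
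\[
\E\|W_1\|_H^2\le\kappa_N\beta^2,\qquad\E\|W_2\|_H^2\le\kappa_N\tau^2/N .
\]
For $A=\Phi_kH\Phi_k$ we have $\tr(GA)=d_k\le d_N$ and $\ell(A)\le\alpha d_N$. Orthogonality, Lemma~\ref{lem:noise} and \eqref{eq:s} then give
\[
\E\|W_3\|_H^2\le\frac{d_N}{NB}\,s^2 .
\]
Combine these bounds by Minkowski's inequality. Finally apply Lemma~\ref{lem:gain}, using $\beta_g+2[p]_G\le2\beta+2\tau$.
\end{proof}

\section{Analysis of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cQ_a$ be the identity, and let $\cQ_o$ add an independent uniform sign times $\nu$ to each entry. Then $\bar h_t=0$ and $\nu_t=\nu$. Let $p_t=f_t+\chi_tg_t$, where $f_t,g_t$ are deterministic vectors and the $\chi_t$ are fresh uniform signs. The parameter bias level is then $[f]_G$, and the parameter variance level is $[g]_G$. By \eqref{eq:nondeg},
\[
\E[m_tm_t^\top\mid\cF_t^+]\succeq\frac{c_0}B(\sigma^2+\nu^2+\alpha\|u_t\|_G^2)\,G .
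\]

Let $\mathcal I=\{0,\dots,\lfloor N/2\rfloor-1\}$, so that $|\mathcal I|\ge N/3$. For $t\in\mathcal I$, the index $k=N-1-t$ is at least $N/2$. The summands of $\Phi_N$ decrease, so $\Phi_k\succeq\Phi_N/2$. These matrices are functions of $G$, so $d_k\ge d_N/4$ and $\kappa_k\ge\kappa_N/4$. Orthogonality in \eqref{eq:avg} now yields
\begin{align}
2\,\E\cE(\overline w_N)\ge{}&\big\|\wgd-w^*-\avg_t\Phi_{N-1-t}Gf_t\big\|_H^2+\frac1{N^2}\sum_{t\in\mathcal I}\|\Phi_{N-1-t}Gg_t\|_H^2\notag\\
&+\frac{c_0d_N}{4N^2B}\sum_{t\in\mathcal I}(\sigma^2+\nu^2+\alpha r_t^2).\label{eq:low}
\end{align}
We make four choices of $(f,g)$.

\textbf{Choice 1: $f_t=g_t=0$.} Then $r_t\ge\|\E u_t\|_G=\|(I-\gamma G)^tw^q\|_G$. The last quantity decreases in $t$, so $\sum_{t\in\mathcal I}r_t^2\ge|\mathcal I|\rgd^2$. The right side of \eqref{eq:low} is at least
\[
\|\wgd-w^*\|_H^2+\frac{c_0d_N}{12NB}(\sigma^2+\nu^2+\alpha\rgd^2).
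\]

\textbf{Choice 2: $f_t=0$, and $g_t$ maximizes $\|\Phi_{N-1-t}Gg\|_H$ over $\|g\|_G=\tau$.} The maximum is $\tau\sqrt{\kappa_{N-1-t}}$. Also $r_t\ge\tau$, because $\chi_t$ is independent of $\eta_t$. We obtain at least
\[
\frac{\kappa_N\tau^2}{12N}+\frac{c_0d_N\alpha\tau^2}{12NB}.
\]

\textbf{Choice 3: $g_t=0$, and $f_t=f$ is constant.} The matrix $\Psi=\avg_t\Phi_t$ is a function of $G$ with $\Psi\succeq\Phi_N/6$. Hence some $f$ with $\|f\|_G=\beta$ satisfies $\|\Psi Gf\|_H^2\ge\kappa_N\beta^2/36$. For one of $\pm f$, the first term of \eqref{eq:low} is at least $\kappa_N\beta^2/36$.

\textbf{Choice 4: $g_t=0$, and $f_t=s_tf$ for a fixed sign sequence $(s_t)$, with $\|f\|_G=\beta$.} Here $u_t=\eta_t+s_tf$, and $\eta_t$ does not depend on $s_t$. So the mean of $\sum_{t\in\mathcal I}r_t^2$ over all sign sequences is at least $|\mathcal I|\beta^2$. Some fixed sequence therefore gives at least $c_0d_N\alpha\beta^2/(12NB)$.

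Every choice has levels at most $\beta,\tau,\nu$. The four lower bounds sum to at least $c_0\cR/36$, so one of them is at least $c_0\cR/144$.
\end{proof}

\section{Analysis of Nearest Rounding}\label{app:nearest}

Saturation can make $p_t$ arbitrarily large, so we use the direction of the rounding error instead of its size. If $c\in\cC$ is random with mean $w^q$, then $\|w_t-v_t\|^2\le\E_c\|w_t-c\|^2$. Expanding both sides gives
\begin{equation}\label{eq:sector}
2\langle w_t,u_t\rangle\ge\|v_t\|^2-\E\|c\|^2 .
\end{equation}

\begin{lemma}[Energy estimate]\label{lem:energy}
Let $G\succ0$, $\mu\ge0$ and $A=(G+\mu I)^{-1}$. Suppose square integrable sequences satisfy
\[
w_0=0,\qquad w_{t+1}=w_t+\gamma(-Gu_t+b_t+m_t),\qquad2\langle w_t,u_t\rangle\ge q_t-\Lambda .
\]
Here $w_t,u_t,b_t$ are $\cF_t^+$-measurable, $\E[m_t\mid\cF_t^+]=0$, $q_t\ge0$, and $\Lambda\ge0$ is a constant. Put
\[
Y=\sqrt\mu\,[u]_I+[b]_A,\qquad K=\sqrt{\Lambda/T}+\frac{[u]_G+[b]_A+[m]_A}{\sqrt N}.
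\]
Then
\[
\big(\avg_t\E q_t/T\big)^{1/2}\le K+2Y,\qquad\big(\E\|\avg_tu_t\|_{G+\mu I}^2\big)^{1/2}\le2K+3Y .
\]
\end{lemma}

\begin{proof}
We have $AG=I-\mu A$, $\|\mu u\|_A\le\sqrt\mu\|u\|$ and $\|Gu\|_A\le\|u\|_G$. Expanding the square gives
\begin{align*}
\E[\|w_{t+1}\|_A^2\mid\cF_t^+]\le{}&\|w_t\|_A^2+\gamma(\Lambda-q_t)+2\gamma\|w_t\|_A\big(\sqrt\mu\|u_t\|+\|b_t\|_A\big)\\
&+\gamma^2\big(\|u_t\|_G+\|b_t\|_A\big)^2+\gamma^2\E[\|m_t\|_A^2\mid\cF_t^+].
\end{align*}
Let $M=T^{-1}\max_{n\le N}(\E\|w_n\|_A^2)^{1/2}$. Take expectations, sum over $t<n$, and use Cauchy--Schwarz and $\gamma^2N=T^2/N$. For every $n\le N$,
\[
\E\|w_n\|_A^2+\gamma\sum_{t<n}\E q_t\le T^2(K^2+2MY).
\]
Hence $M^2\le K^2+2MY$, and so $M\le K+2Y$. It follows that $K^2+2MY\le(K+2Y)^2$. Taking $n=N$ proves the first claim.

For the second claim, write $\overline u=\avg_tu_t$ and sum the recursion:
\[
(G+\mu I)\overline u=-w_N/T+\avg_tm_t+\avg_t(b_t+\mu u_t).
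\]
The three terms have root mean squared $A$-norms at most $M$, $[m]_A/\sqrt N\le K$ and $Y$. Since $\|\overline u\|_{G+\mu I}=\|(G+\mu I)\overline u\|_A$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nearest}]
We have $\cE(\overline v_N)\le2\cE(w^q)+\|\overline u\|_H^2$, so it remains to bound $\E\|\overline u\|_H^2$.

\textbf{Part (a).} Restrict \eqref{eq:rec} to the coordinates in $J$. It takes the form of Lemma~\ref{lem:energy} with matrix $G_{JJ}$, $\mu=0$ and $b_t=(\bar h_t-Gu_{t,J^c})_J$. Since $\cC$ is a product, \eqref{eq:sector} holds on these coordinates. We may therefore take $q_t=0$ and $\Lambda=\Lambda_J$.

For any $f$ we have $\|f_J\|_{G_{JJ}^{-1}}\le\|f\|_{G^{-1}}$. Indeed, both sides are suprema of $\langle f,f'\rangle/\|f'\|_G$, and on the left $f'$ is supported on $J$. Together with the second part of Lemma~\ref{lem:noise}, this gives
\[
[b]_{G_{JJ}^{-1}}\le\beta_g+D_J,\qquad[u_J]_{G_{JJ}}\le D+D_J,\qquad[m_J]_{G_{JJ}^{-1}}\le(\sigma+\nu+\omega)\sqrt{|J|/B}.
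\]
Lemma~\ref{lem:energy} bounds $\E\|\overline u_J\|_{G_{JJ}}^2$ by a constant times the parenthesis in (a). To finish, use $\|\overline u\|_H\le\sqrt\kappa\|\overline u_J\|_{G_{JJ}}+D_J$.

\textbf{Part (b).} By \eqref{eq:sector}, Lemma~\ref{lem:energy} applies to \eqref{eq:rec} with $b_t=\bar h_t$, $q_t=\|v_t\|^2$ and $\Lambda=\rho^2$. Put
\[
U=\frac{[u]_I}{\sqrt T},\qquad V=\frac\rho{\sqrt T}+\beta_g+(\sigma+\nu)\sqrt{\frac{\tr(GA)}{NB}} .
\]
Since $\mu=1/(16T)$, we have $Y\le U/4+V$. Also $r/\sqrt N\le\sqrt{\gamma\|G\|}\,U$. Lemma~\ref{lem:noise} and the stepsize condition give
\[
K\le V+\big(1+\sqrt{\ell(A)/B}\big)\sqrt{\gamma\|G\|}\,U\le V+U/4 .
\]
As $\|w^q\|\le\rho$, the first claim of Lemma~\ref{lem:energy} yields
\[
U\le\rho/\sqrt T+K+2Y\le4V+3U/4 .
\]
Thus $U\le16V$ and $K,Y\le5V$. The second claim gives $\E\|\overline u\|_H^2\le\kappa(25V)^2$.
\end{proof}

\section{Deferred Proofs}\label{app:cor}

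\subsection{Proof for Corollary~\ref{cor:round}}

Note that $\alpha\ge1$, and take $\epsilon_0\le1/2$. For one row, the activation is $\langle z,w^q\rangle+\langle z,u_t\rangle$, and the label minus the activation is $\xi-\langle z,u_t\rangle$. Applying the two error bounds in turn gives
\[
|e|\le3\Delta+3\epsilon\big(|\xi|+|\langle z,w^q\rangle|+|\langle z,u_t\rangle|\big).
\]
Together with the bound on $\cQ_p$, this gives square integrability by induction. We have $\E(y^q)^2=\E\xi^2+\|w^q\|_G^2$. Lemma~\ref{lem:entry}, Assumption~\ref{as:noise} and \eqref{eq:full} therefore give
\[
\beta_g\lesssim\varrho+\epsilon r,\qquad\nu\lesssim\sqrt\alpha\,(\varrho+\epsilon r).
\]
Since $w_t=w^q+u_t-p_t$, we also have $[p]_G\le2(\varrho+\epsilon r)$. Lemma~\ref{lem:gain} now implies
\[
\sqrt\alpha\,r\le s\lesssim\sigma+\sqrt\alpha\,(\rgd+\varrho+\epsilon r).
\]
For a small absolute $\epsilon_0$, the last term can be absorbed, so $r\lesssim\sigma+\rgd+\varrho$. As $\rgd\le\|w^q\|_G$, it follows that $\epsilon r\lesssim\varrho$. Finally $\beta_p^2+\tau^2=[p]_G^2$, so $\beta,\tau\lesssim\varrho$ and $\nu\lesssim\sqrt\alpha\,\varrho$. Substitute these bounds in Theorem~\ref{thm:main}.\qed

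\subsection{Proof for Corollary~\ref{cor:compare}}

\textbf{Step 1: the stepsize.} Since $\alpha_B\ge1$, we have $\gamma\|G\|<1$. Summing the geometric series gives $S\preceq(2I-\gamma G)^{-1}$.

If $d\ge2$, let $z'$ consist of two coordinates of $G^{-1/2}z$. The mean of $\E\langle z',f\rangle^4$ over unit vectors $f\in\mathbb R^2$ is $\frac38\E\|z'\|^4\ge\frac32$. Hence $\alpha_B\ge3/2$, so $\gamma\|G\|\le2/3$ and $S\preceq\frac34I$. With $\alpha=\alpha_B$, we get $\theta\le3/(4B)$.

If $d=1$, we may take $\alpha=\alpha_B-1$, because $\ell$ is defined with centering. Then $B\theta\le(1-\gamma G)/(2-\gamma G)\le1/2$.

\textbf{Step 2: the stochastic terms.} Unbiasedness gives $\beta=0$, $H\preceq G$ and $Gw^q=Hw^*$. The errors of $\cQ_a$ and $\cQ_o$ are conditionally orthogonal, so $\nu\le\nu_*$. Moreover,
\[
\tau^2\le\sup_t\E\|p_t\|_G^2,\qquad\rgd\le r_*,\qquad\kappa_N\le d_N\le\tr(G^2\Phi_N^2)\le d_* .
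\]
So all terms of $\cR$ other than the first are bounded by a constant times the first term of $\cR_0$.

\textbf{Step 3: the deterministic term.} Let $f=\Phi_Nw^q/T$ and $f'=w^*-w^q$. Then $\|f\|_H\le\|f\|_G\le b_*$ and $(G-H)w^q=Hf'$. The last three terms of $\cR_0$ are therefore at least
\[
2\|f\|_H^2+\|f'\|_H^2+\langle f,Hf'\rangle\ge\tfrac12\|f+f'\|_H^2=\tfrac12\|\wgd-w^*\|_H^2 .
\]
This completes the proof.\qed

\subsection{Proof for Corollary~\ref{cor:case}}

We repeatedly use $\sum_j\min\{\lambda_j,\mu\}\lesssim\mu^{1-1/a}$ for $0<\mu\le1$.

For (i) and (ii), move the label rounding error into $e_t$, so that $y^q=y$ in \eqref{eq:model}. This is allowed because $e_t$ is arbitrary. Each entry of $e_t$ is at most $3\Delta/2$ in absolute value, and Lemma~\ref{lem:entry} gives $\beta_g,\nu\le3\Delta/2$. The coordinates $z_j$ are independent and symmetric, so $G=\operatorname{diag}(g_j)$ with $g_j>0$.

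\begin{lemma}[Rounded Gaussian data]\label{lem:gauss}
The following statements hold.
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=*]
\item $g_j\le4\lambda_j$ for all $j$, and $\lambda_j\le4g_j$ whenever $\lambda_j\ge\Delta^2$.
\item $\|w^q\|_\infty\le3/2$ and $\cE(w^q)\lesssim\Delta^{2-2/a}$.
\item For diagonal PSD $A$, $\ell(A)\le\tr(GA)+108\max_j(\lambda_j+\Delta^2)A_{jj}$.
\item Assumption~\ref{as:noise} holds with $\sigma^2\lesssim1$, and $\ell(uu^\top)\lesssim1$ whenever $\|u\|_\infty\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|z_j-x_j|\le\Delta/2$, and $x_j/z_j\in[\frac12,\frac32]$ whenever $z_j\ne0$. Hence $|z_j|\le2|x_j|$ and $\sqrt{g_j}\ge\sqrt{\lambda_j}-\Delta/2$. This proves (1).

Next, $w_j^q=\psi_jw_j^*$ with $\psi_j=\E[x_jz_j]/g_j\in[\frac12,\frac32]$. By Cauchy--Schwarz, $|1-\psi_j|\le\Delta/(2\sqrt{g_j})$. With (1), this gives $\lambda_j(1-\psi_j)^2\le\min\{\lambda_j,\Delta^2\}$, which proves (2).

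Let $\varphi$ be the density of $x_j$, and let $b=\Delta/2$. Integration by parts gives
\[
\int_b^\infty s^4\varphi=\lambda_jb^3\varphi(b)+3\lambda_j\int_b^\infty s^2\varphi,\qquad\int_b^\infty s^2\varphi\ge\lambda_jb\varphi(b).
\]
Consequently,
\begin{equation}\label{eq:z4}
\E z_j^4\le16(3\lambda_j+b^2)\,\E[x_j^2\mathbf 1_{|x_j|>b}]\le108(\lambda_j+\Delta^2)g_j .
\end{equation}
For diagonal $A$, the matrix $\E[(z^\top Az)zz^\top]$ is diagonal, with $j$th entry at most $\tr(GA)g_j+A_{jj}\E z_j^4$. Centering subtracts the PSD matrix $GAG$. This proves (3).

Finally, for independent centered pairs $(U_j,V_j)$, expansion and Cauchy--Schwarz give
\[
\E\Big[\Big(\sum_jU_j\Big)^2\Big(\sum_jV_j\Big)^2\Big]\le3\sum_j\E U_j^2\sum_j\E V_j^2+\sum_j\E[U_j^2V_j^2].
\]
Take $V_j=f_jz_j$, and either $U_j=w_j^*x_j-w_j^qz_j$ or $U_j=u_jz_j$. In both cases $\sum_j\E U_j^2\lesssim1$, and $|U_j|\le3|z_j|$ whenever $z_j\ne0$. By \eqref{eq:z4}, the right side is $\lesssim\|f\|_G^2$. The independent label noise adds one to $\sigma^2$. This proves (4).
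\end{proof}

\textbf{Part (i).} Take $c_a\le1/4$. Then $\gamma\|G\|\le1$, and $T=\min\{c_aN,\Delta^{-2}\}\ge1$. The diagonal entries $\phi_j$ of $\Phi_N$ are at most $\min\{T,1/g_j\}$. Treating $\lambda_j\ge\Delta^2$ and $\lambda_j<\Delta^2$ separately gives $(\lambda_j+\Delta^2)\phi_j\le8$. Thus
\begin{gather*}
\kappa_N=\max_j\lambda_jg_j\phi_j^2\le8,\qquad d_N\le\sum_j\lambda_j\phi_j\le\sum_j\min\{8,T\lambda_j\}\lesssim T^{1/a},\\
\|\wgd-w^q\|_H^2\lesssim\sum_j\lambda_j\phi_j^2/T^2\le\sum_j\lambda_j\phi_j/T\lesssim T^{1/a-1}.
\end{gather*}

Since $g_1\in[\frac14,4]$ and $T\ge1$, we have $g_1\phi_1\ge1-e^{-1/4}$ and $S_{11}\ge(1-e^{-1/2})/2$. So $d_N$ and $\tr(GS)$ are bounded below by absolute constants. Lemma~\ref{lem:gauss}(3) gives
\[
\ell(S)\le\tr(GS)+216,\qquad\ell(\Phi_tH\Phi_t)\le d_N+108\cdot64 .
\]
Hence Assumption~\ref{as:four} holds with an absolute constant $\alpha$. For sufficiently small $c_a$, we get $\theta\le\alpha\gamma\tr G\le3/4$.

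Also $\rgd^2\le\|w^q\|_G^2\lesssim1$ and $[p]_G^2\le\Delta^2\tr(G)/4$. Theorem~\ref{thm:main} now gives
\[
\E\cE(\overline w_N)\lesssim T^{1/a-1}+\Delta^{2-2/a}+\Delta^2+\frac{T^{1/a}}{NB}\lesssim N^{1/a-1}+\Delta^{2-2/a}.
\]

\textbf{Part (ii).} The quantizer is nearest rounding onto $\cC=\{\pm\frac32\}^d$. By Lemma~\ref{lem:gauss}(2), $w^q\in\operatorname{conv}\cC$. Put $\mu=\max\{\Delta^2,1/(NB)\}$ and $J=\{j:\lambda_j\ge\mu\}$. By Lemma~\ref{lem:gauss}, we may take $\kappa=4$, and $D,\omega,\sigma\lesssim1$. Moreover,
\[
\Lambda_J=0,\qquad|J|\le(NB)^{1/a},\qquad D_J^2\le45\sum_{j\notin J}\lambda_j\lesssim\mu^{1-1/a}.
\]
Theorem~\ref{thm:nearest}(a) gives the claim.

\textbf{Part (iii).} The first claim is Assouad's argument. We use the Bretagnolle--Huber inequality \citep[Chapter~2]{tsy}: any test between two equally likely distributions errs with probability at least $\frac14e^{-\mathrm{KL}}$. For $j\ge(NB)^{1/a}$, flipping $w_j^*$ changes the law of the sample by $\mathrm{KL}=2NB\lambda_j\le2$. Conditioning on the other coordinates shows that any estimator $\widehat w$ has $\E(\widehat w_j-w_j^*)^2\ge e^{-2}/4$. Multiply by $\lambda_j$ and sum over these $j\le d$.

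For the second claim, unbiasedness gives $G\succeq H$, and hence $\gamma\le2$. It also gives
\[
\E[w_{t+1}\mid w^*]=(I-\gamma G)\,\E[w_t\mid w^*]+\gamma Hw^*,\qquad\E[v_t\mid w^*]=\E[w_t\mid w^*].
\]
Both averages therefore have conditional mean $\Psi Hw^*$, where $\Psi=\avg_t\Phi_t$ does not depend on $w^*$. Since $\|I-\gamma G\|\le1$, we have $\|\Psi\|\le2N$. By Jensen's inequality and $\E w^*w^{*\top}=I$, twice the expected excess risk is at least
\[
\|H^{1/2}(\Psi H-I)\|_F^2\ge\sum_j\lambda_j(1-\lambda_j\Psi_{jj})^2\ge\frac14\sum_{(4N)^{1/a}\le j\le d}\lambda_j\gtrsim N^{1/a-1}.
\]
This completes the proof.\qed

\end{document}
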